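# Elicitation under Maximality and the Glivenko–Cantelli property

Claude

*Autonomous unpublished manuscript*

**Abstract**

A forecaster holds a set of countably additive distributions on $\mathbb R^m$ and faces a strictly proper scoring rule with nonnegative losses. We determine how close the choice of rule can bring the forecasts admissible under Maximality to the convex hull of that set. Distance is the largest difference in expectation over a pointwise separable class of Borel variables with values in $[0,1]$. The least worst-case error equals a combinatorial parameter of the class. It is 0 exactly for universal Glivenko–Cantelli classes, and it is 1 for every other such class of events. The optimal rule offers some auxiliary reports that are not distributions, while the lower bound holds with or without them. The same parameter governs the nearly optimal forecasts of a precise forecaster, where auxiliary reports are not needed. As applications, one rule with auxiliary reports recovers the upper and lower probabilities of all semialgebraic events, but under every rule the admissible forecasts can overstate the upper probability of a compact event by almost 1.

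**Keywords.** elicitation, proper scoring rules, Maximality, sets of distributions, Glivenko–Cantelli classes

## 1. Introduction

De Finetti's [1] argument for coherent forecasting under Brier score is geometric. A forecast outside a closed convex set is beaten, at every point of the set, by its projection onto that set. Schervish, Seidenfeld, Gong, Kadane, and Stern [7] use dominance among forecasts to elicit imprecise probabilities. For a random vector $X$, they add bounded, strictly proper scores for the denumerably many events $\{X\le y\}$ with $y$ rational. Their Proposition 3.1 states that E-admissibility then returns the forecaster's set of distributions, and that Maximality returns its closed convex hull.

For sets of distributions, much depends on the meaning of "closed."

**Example 1.1** (An upper probability that is not recovered)**.** Let $m=1$, let $t$ be irrational, and let $\mathcal P$ consist of the point masses at $t+1/n$, $n=1,2,\dots$. Under the rule of [7], each loss is a uniformly convergent sum of functions that are constant near $t$. So each loss is continuous at $t$. A report that beats the forecast $\delta_t$ at every $t+1/n$ would do at least as well at $t$, contrary to strict propriety. Hence $\delta_t$ is admissible under Maximality. The event $\{X\le t\}$ has upper probability 0 under $\mathcal P$, and upper probability 1 under the elicited set.

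We ask how far a better scoring rule can reduce such errors. Section 2 removes them for c.d.f.'s by an explicit rule. Section 3 contains the main result, Proposition 3.1, which finds the least worst-case error over any pointwise separable class of Borel variables with values in $[0,1]$. When auxiliary reports are allowed, the error can be made 0 if and only if empirical means converge uniformly over the class under every distribution.

The closest earlier lower bound known to us is due to Steinwart and Ziegel [11]. They show that, for a score built from a bounded kernel on an infinite space, there are mutually singular pairs of distributions with arbitrarily small divergence. In their result both distributions vary. Our lower bound covers every strictly proper rule with nonnegative losses, including discontinuous and infinite ones, and it holds one of the two distributions fixed. The scoring rules in [8, 10] take a set of probabilities as the report, which is a different problem.

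We rely on van Handel's [12] description of universal Glivenko–Cantelli classes. Our construction borrows the device of adding squared suprema from the theory of locally uniformly rotund norms [3, 5], and uses the projection argument of [1, 4]. The lower bound combines a Baire category argument, in the manner of the Choquet games in [2], with Rényi's mixing sequences of events [6].

## 2. Eliciting a set of c.d.f.'s in the Kolmogorov distance

Let $X=(X_1,\dots,X_m)$ be the coordinate variables on $\mathbb R^m$. A *distribution* is a countably additive Borel probability, and $\mathcal D$ is the set of distributions. We identify events with their indicators. Let $B_1,B_2,\dots$ enumerate the orthants $\{X\le y\}$, $y\in\mathbb Q^m$. For nonempty $\mathcal P\subseteq\mathcal D$, let $\mathcal H(\mathcal P)$ be the set of finite mixtures of members of $\mathcal P$.

**Definition 2.1.**

- A *scoring rule* $S$ consists of a set of reports that includes $\mathcal D$, and a Borel loss $S_r:\mathbb R^m\to[0,\infty]$ for each report $r$. Reports outside $\mathcal D$ are *auxiliary*. The rule is *bounded* if its losses have a common finite bound.
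- $S$ is *strictly proper* if $\mathbf E_PS_P<\mathbf E_PS_r$ for every $P\in\mathcal D$ and every report $r\ne P$. Then $\rho(P)=\mathbf E_PS_P$ is finite. The *regret* for forecasting $Q$ while believing $P$ is $D(P,Q)=\mathbf E_PS_Q-\rho(P)$.
- A report $r$ *dominates* $Q$ on $\mathcal P$ if $\mathbf E_PS_r<\mathbf E_PS_Q$ for every $P\in\mathcal P$. The set $M_S(\mathcal P)$ consists of the distributions that no report dominates. These are the *M-admissible* forecasts, those admissible under Maximality [13].

The rule of [7] has auxiliary reports, since it scores every sequence of numbers in $[0,1]$, whether or not that sequence comes from a c.d.f.

Strict propriety gives $\mathcal H(\mathcal P)\subseteq M_S(\mathcal P)$. Indeed, a report that dominated a mixture $Q$ of members of $\mathcal P$ would beat $Q$ in $Q$-expectation. So the question is how much larger $M_S(\mathcal P)$ must be.

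We use the following fact twice. If $w$ is the point nearest to $v$ in a closed convex subset $Z$ of a Hilbert space, then

$$\|z-w\|^2\le\|z-v\|^2-\|w-v\|^2\qquad\text{for all }z\in Z.\tag{2.1}$$

To repair Example 1.1, we add a Brier score for every possible atom of every coordinate:

$$S_Q(x)=\sum_n2^{-n}\big(B_n(x)-Q(B_n)\big)^2+\sum_{j=1}^m\sum_{t\in\mathbb R}\big(\mathbf 1\{x_j=t\}-Q(X_j=t)\big)^2.\tag{2.2}$$

Each inner sum has countably many nonzero terms and is at most 2. Write $d_K(P,Q)=\sup_x|P(X\le x)-Q(X\le x)|$ for the Kolmogorov distance.

**Proposition 2.1.** *The rule (2.2), with no auxiliary reports, is bounded and strictly proper. For every nonempty $\mathcal P\subseteq\mathcal D$, the set $M_S(\mathcal P)$ is the $d_K$-closure of $\mathcal H(\mathcal P)$.*

*Proof.* Let $v(P)$ be the square-summable vector with coordinates $2^{-n/2}P(B_n)$ and $P(X_j=t)$. The map $v$ is affine, injective and bounded. Also $D(P,Q)=\|v(P)-v(Q)\|^2$, so the rule is strictly proper. Let $Z$ be the closure of $v(\mathcal H(\mathcal P))$.

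Suppose $v(Q)\in Z$ and $Q'\ne Q$. The function $z\mapsto\|z-v(Q')\|^2-\|z-v(Q)\|^2$ is continuous, affine, and positive at $v(Q)$. So it is positive at $v(P)$ for some $P\in\mathcal P$, and $Q'$ does not dominate $Q$.

Suppose $v(Q)\notin Z$. By (2.1), any $Q'\in\mathcal H(\mathcal P)$ with $v(Q')$ close enough to the projection of $v(Q)$ dominates $Q$. Thus $M_S(\mathcal P)=v^{-1}(Z)$.

It remains to compare the two kinds of convergence. The masses of corresponding marginal atoms differ by at most $2d_K$, so

$$\|v(P)-v(Q)\|^2\le d_K(P,Q)^2+4m\,d_K(P,Q).$$

Conversely, suppose $v(P_k)\to v(Q)$. Then $P_k(X\le y)\to Q(X\le y)$ whenever the coordinates of $y$ lie in $\mathbb Q\cup\{\pm\infty\}$. Infinite coordinates are handled by choosing a rational orthant with $Q$-probability near 1.

Given $\epsilon>0$, cut each axis into finitely many intervals $(a,b]$ with such endpoints, each containing a point $t$ for which

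$$Q(a<X_j\le b,\ X_j\ne t)<\epsilon.$$

This is possible by compactness, since tails and small punctured neighborhoods have small probability. The same inequalities hold for $P_k$ when $k$ is large.

Given $x$, move each $x_j$ to the left endpoint of its interval if $x_j<t$, and to the right endpoint otherwise. This changes the probability of $\{X\le x\}$ by at most $m\epsilon$, under both $Q$ and $P_k$. Only finitely many orthants result, so $\limsup_kd_K(P_k,Q)\le2m\epsilon$. □

## 3. Eliciting a set of distributions uniformly over a class of variables

A *class* is a nonempty set $\mathcal C$ of Borel functions $\mathbb R^m\to[0,1]$. It is *separable* if it has a countable subset that is dense in it for pointwise convergence. Put

$$d_{\mathcal C}(P,Q)=\sup_{f\in\mathcal C}|\mathbf E_Pf-\mathbf E_Qf|.$$

The class is *universal Glivenko–Cantelli* if, for every $P$, the empirical distributions of an i.i.d. sample from $P$ converge to $P$ in $d_{\mathcal C}$ almost surely.

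A sequence $f_1,f_2,\dots$ is *$\sigma$-independent at levels $\alpha<\beta$* if, for every $I\subseteq\mathbb N$, some point $x$ has $f_k(x)<\alpha$ for all $k\in I$ and $f_k(x)>\beta$ for all $k\notin I$. Define

$$\gamma(\mathcal C)=\sup\{\beta-\alpha:\ \mathcal C\text{ contains a sequence that is $\sigma$-independent at levels }\alpha<\beta\},$$

with $\sup\emptyset=0$. For a class of events, $\gamma(\mathcal C)$ is either 0 or 1.

**Theorem 3.1** (van Handel [12])**.**

*(i) A separable class $\mathcal C$ is universal Glivenko–Cantelli if and only if $\gamma(\mathcal C)=0$.*

*(ii) Let $\mathcal C$ be separable, $Q\in\mathcal D$ and $\epsilon>\gamma(\mathcal C)$. There are finitely many pairs of Borel functions $l\le u$, with $\mathbf E_Q(u-l)\le\epsilon$, such that each $f\in\mathcal C$ satisfies $l\le f\le u$ everywhere for one of the pairs.*

*(iii) Let the Borel functions $f_k$ be $\sigma$-independent at levels $\alpha<\beta$, and let $0<p<1$. There is a distribution $\mu$ under which the events $\{f_k>\beta\}$ are independent, with $\mu(f_k>\beta)=p$ and $\mu(f_k<\alpha)=1-p$.*

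Part (i) is from Theorem 1.3 of [12]. Part (ii) is Proposition 2.4 there, together with the construction in Section 3.2, which yields a $\sigma$-independent sequence at the levels given by that proposition. Part (iii) is Theorem A.1, as applied in Section 3.1 there.

We consider two errors for a strictly proper rule. The first is the error of Maximality:

$$e_M(S,\mathcal C)=\sup_{\mathcal P}\ \sup_{Q\in M_S(\mathcal P)}\ \inf_{P\in\mathcal H(\mathcal P)}d_{\mathcal C}(P,Q).$$

This is the worst-case Hausdorff distance between the elicited set and the convex hull. The second is the error of a precise forecaster who is nearly optimal:

$$e_R(S,\mathcal C)=\sup\Big\{\limsup_kd_{\mathcal C}(P,Q_k):\ P,Q_1,Q_2,\ldots\in\mathcal D,\ D(P,Q_k)\to0\Big\}.$$

**Proposition 3.1.**

*(i) Let $\mathcal C_1,\mathcal C_2,\dots$ be separable classes. There is one bounded, strictly proper rule $S$, with auxiliary reports, such that*

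$$e_M(S,\mathcal C_s)\le\gamma(\mathcal C_s)\quad\text{and}\quad e_R(S,\mathcal C_s)\le\gamma(\mathcal C_s)\qquad\text{for every }s.$$

*The second inequality remains true when the auxiliary reports are deleted.*

*(ii) For every class $\mathcal C$ and every strictly proper rule $S$,*

$$e_M(S,\mathcal C)\ge\gamma(\mathcal C)\quad\text{and}\quad e_R(S,\mathcal C)\ge\gamma(\mathcal C).$$

*The first inequality holds even if only countable sets $\mathcal P$ are considered.*

In particular, for a separable class, some rule makes every M-admissible forecast a $d_{\mathcal C}$-limit of mixtures from the target set if and only if $\mathcal C$ is universal Glivenko–Cantelli. We prove part (i) in subsection 3.1 and part (ii) in subsection 3.2.

**3.1. A scoring rule in which the forecaster selects the events.** The atoms in (2.2) are suited to orthants. A general class has no evident list of special events, so we let the forecaster supply them.

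A *step function* takes finitely many values, all rational and in $[0,1]$, and has level sets in the algebra generated by the $B_n$. The $B_n$ are closed under intersection, so each step function is a linear combination of the constant 1 and finitely many $B_n$.

A *question* consists of one of the classes $\mathcal C_s$ and a nonempty finite set $\Lambda$ of pairs of step functions. An event $G$ *fits* the question if each $f\in\mathcal C_s$ satisfies $l\le f\le u$ on $G$ for some $(l,u)\in\Lambda$. The empty event always fits. There are denumerably many questions, which we index by $i=1,2,\dots$. Put

$$\Phi_i(P)=\sup\{P(G):G\text{ fits question }i\}.$$

**Lemma 3.1.** *Suppose that $P_k(B_n)\to Q(B_n)$ for every $n$, and that*

$$\liminf_k\Phi_i\big(\tfrac12P_k+\tfrac12Q\big)\ge\Phi_i(Q)\quad\text{for every }i.$$

*Then $\limsup_kd_{\mathcal C_s}(P_k,Q)\le\gamma(\mathcal C_s)$ for every $s$.*

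*Proof.* Fix $s$ and $\delta>0$, and write $\gamma=\gamma(\mathcal C_s)$. Take the pairs given by Theorem 3.1(ii) for $Q$ and $\epsilon=\gamma+\delta$, and truncate them to $[0,1]$. Round each lower function down, and each upper function up, to multiples of $1/N$, where $1/N\le\delta$.

The algebra generated by the $B_n$ generates the Borel sets. So these finitely many rounded functions agree with step functions on an event $G$ with $Q(G)>1-\delta$. Let $\Lambda$ be the resulting set of pairs, and let $i$ be the corresponding question. Then $G$ fits, so $\Phi_i(Q)>1-\delta$. Also

$$\mathbf E_Q(u-l)\le\gamma+4\delta\qquad\text{for all }(l,u)\in\Lambda.$$

By hypothesis, for all large $k$ there is an event $G_k$ that fits question $i$ and has $P_k(G_k^c)+Q(G_k^c)<2\delta$. Given $f\in\mathcal C_s$, choose $(l,u)\in\Lambda$ with $l\le f\le u$ on $G_k$. Then $l-G_k^c\le f\le u+G_k^c$ everywhere. Hence

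$$\mathbf E_{P_k}f-\mathbf E_Qf\le(\mathbf E_{P_k}u-\mathbf E_Qu)+\mathbf E_Q(u-l)+2\delta,$$

$$\mathbf E_Qf-\mathbf E_{P_k}f\le(\mathbf E_Ql-\mathbf E_{P_k}l)+\mathbf E_Q(u-l)+2\delta.$$

The first term on each right side tends to 0, uniformly over the finite set $\Lambda$. So $\limsup_kd_{\mathcal C_s}(P_k,Q)\le\gamma+6\delta$. □

The supremum that defines $\Phi_i(Q)$ need not be attained by an event. The next lemma provides a substitute.

**Lemma 3.2.** *For each $Q\in\mathcal D$ and each $i$, there is a Borel function $g_{Q,i}:\mathbb R^m\to[0,1]$ such that*

$$\mathbf E_Qg_{Q,i}=\Phi_i(Q),\qquad\mathbf E_Pg_{Q,i}\le\Phi_i(P)\ \text{ for all }P\in\mathcal D.$$

*Proof.* Choose fitting events $G_k$ with $Q(G_k)\to\Phi_i(Q)$. A subsequence converges weakly in $L^2(Q)$. By Mazur's theorem, there are finite convex combinations $h_k$ of $G_k,G_{k+1},\dots$ that converge in $L^2(Q)$. After passing to a subsequence, they converge $Q$-almost surely.

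Put $g_{Q,i}=\liminf_kh_k$ at every point. Bounded convergence gives the equality. For any $P$, Fatou's lemma gives $\mathbf E_Pg_{Q,i}\le\liminf_k\mathbf E_Ph_k\le\Phi_i(P)$. □

*Proof of Proposition 3.1(i).* Fix a choice of the functions $g_{Q,i}$. For $Q\in\mathcal D$ and $w=(p,t)\in[0,1]^{\mathbb N}\times[0,1]^{\mathbb N}$, define

$$L_{Q,w}=\sum_n2^{-n}(B_n-p_n)^2+\sum_i2^{-i}\big(1-2t_i\,g_{Q,i}+t_i^2\big).$$

This loss takes values in $[0,3]$. When $g_{Q,i}$ is an event, its summand is the Brier score for the forecast $t_i$ of that event, plus a unit penalty if the event fails.

Use the Hilbert norm $\|w\|^2=\sum_n2^{-n}p_n^2+\sum_i2^{-i}t_i^2$, and put

$$v_Q(P)=\big((P(B_n))_n,\ (\mathbf E_Pg_{Q,i})_i\big).$$

Completing squares gives

$$\mathbf E_PL_{Q,w}=\|w-v_Q(P)\|^2+c_Q(P),\tag{3.1}$$

where

$$c_Q(P)=\sum_n2^{-n}P(B_n)\big(1-P(B_n)\big)+\sum_i2^{-i}\big(1-(\mathbf E_Pg_{Q,i})^2\big).$$

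The forecast $Q$ receives the loss $S_Q=L_{Q,v_Q(Q)}$. The auxiliary reports are the pairs $(Q,w)$ in which $p$ has only finitely many nonzero entries. Such a report receives the loss $L_{Q,w}$.

*Strict propriety.* Lemma 3.2 gives $c_Q(P)\ge c_P(P)=\mathbf E_PS_P$. By (3.1), a report can match this value only if $p_n=P(B_n)$ for every $n$. That excludes every other distribution. It also excludes every auxiliary report, because infinitely many $P(B_n)$ are positive.

*The bound on $e_M$.* Let $Q\in M_S(\mathcal P)$, put $v=v_Q(Q)$, and let $Z$ be the closure of the convex set $v_Q(\mathcal H(\mathcal P))$.

Suppose $v\notin Z$, and let $w$ be the projection of $v$ onto $Z$. By (2.1) and (3.1),

$$\mathbf E_PL_{Q,w}\le\mathbf E_PS_Q-\|w-v\|^2\qquad\text{for every }P\in\mathcal P.$$

Replacing $p_n$ by 0 for all $n>N$ changes the loss by at most $2^{-N}$. For large $N$, this gives an auxiliary report that dominates $Q$, a contradiction.

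So there are $P_k\in\mathcal H(\mathcal P)$ with $v_Q(P_k)\to v$. Then $P_k(B_n)\to Q(B_n)$ for every $n$. By Lemma 3.2,

$$\Phi_i\big(\tfrac12P_k+\tfrac12Q\big)\ge\tfrac12\mathbf E_{P_k}g_{Q,i}+\tfrac12\Phi_i(Q)\longrightarrow\Phi_i(Q).$$

Lemma 3.1 now gives the bound.

*The bound on $e_R$.* Write $a_{k,i}=\mathbf E_Pg_{Q_k,i}$, so that $0\le a_{k,i}\le\Phi_i(P)$. By (3.1),

$$D(P,Q_k)=\sum_n2^{-n}\big(Q_k(B_n)-P(B_n)\big)^2+\sum_i2^{-i}\Big[\big(\Phi_i(Q_k)-a_{k,i}\big)^2+\big(\Phi_i(P)^2-a_{k,i}^2\big)\Big].$$

Every term is nonnegative. So $D(P,Q_k)\to0$ implies $Q_k(B_n)\to P(B_n)$, $a_{k,i}\to\Phi_i(P)$, and $\Phi_i(Q_k)\to\Phi_i(P)$. Therefore

$$\Phi_i\big(\tfrac12Q_k+\tfrac12P\big)\ge\tfrac12\Phi_i(Q_k)+\tfrac12a_{k,i}\longrightarrow\Phi_i(P).$$

Apply Lemma 3.1 to the sequence $Q_k$ and the limit $P$. This argument does not involve auxiliary reports. □

**3.2. A lower bound for every scoring rule.** Fix $0<p<1$, a compact set $K\subset\mathbb R^m$, and subsets $A_1,A_2,\dots$ of $K$ that are both open and closed in $K$. Call a distribution $P$ on $K$ *mixing along* an infinite set $J\subseteq\mathbb N$ if

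$$\mathbf E_P(gA_k)\to p\,\mathbf E_Pg\quad\text{as }k\to\infty\text{ in }J,\text{ for every $P$-integrable }g.$$

This property is preserved by conditioning on an event of positive probability.

Independent events of probability $p$ satisfy the displayed condition along $\mathbb N$. For square-integrable $g$ this follows from Bessel's inequality, and the general case follows by approximation.

**Lemma 3.3.** *Suppose some distribution on $K$ is mixing along some infinite set. For every strictly proper rule, there are distributions $Q,P_1,P_2,\dots$ on $K$ and indices $k_1<k_2<\cdots$ such that*

*(a) $Q$ is mixing along $\{k_1,k_2,\dots\}$;*

*(b) $P_n(A_{k_j})=0$ whenever $j\ge n$;*

*(c) $D(P_n,Q)\to0$.*

The proof is in Appendix A.

**Lemma 3.4.** *Suppose $D(P_n,Q)\to0$ under a strictly proper rule. Let $0<\eta<1$ and $R_n=(1-\eta)P_n+\eta Q$. Then $Q\in M_S(\{R_1,R_2,\dots\})$ and $D(Q,R_n)\to0$.*

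*Proof.* Consider $n$ large enough that $D(P_n,Q)$ is finite. Given a report $r\ne Q$, choose $\theta>0$ with $\mathbf E_QS_r\ge\mathbf E_QS_Q+\theta$. Also $\mathbf E_{P_n}S_r\ge\mathbf E_{P_n}S_Q-D(P_n,Q)$. Therefore

$$\mathbf E_{R_n}S_r\ge\mathbf E_{R_n}S_Q+\eta\theta-(1-\eta)D(P_n,Q).$$

The right side exceeds $\mathbf E_{R_n}S_Q$ for large $n$. So $r$ does not dominate $Q$.

Next, expanding the inequality $\mathbf E_{R_n}S_{R_n}\le\mathbf E_{R_n}S_Q$ gives

$$\eta D(Q,R_n)+(1-\eta)D(P_n,R_n)\le(1-\eta)D(P_n,Q).$$

Regrets are nonnegative, so $D(Q,R_n)\to0$. □

*Proof of Proposition 3.1(ii).* Let $f_1,f_2,\ldots\in\mathcal C$ be $\sigma$-independent at levels $\alpha<\beta$. Fix $p,\eta\in(0,1)$, and take $\mu$ from Theorem 3.1(iii).

For each $k$, choose compact subsets of $\{f_k>\beta\}$ and of $\{f_k<\alpha\}$ whose union has $\mu$-probability above $1-2^{-k-1}$. Let $K$ be the intersection of these unions. Then $\mu(K)>0$. The set $A_k=K\cap\{f_k>\beta\}$ is open and closed in $K$, and $f_k<\alpha$ on $K\setminus A_k$. The distribution $\mu(\cdot\mid K)$ is mixing along $\mathbb N$.

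Apply Lemmas 3.3 and 3.4, and put $\mathcal P=\{R_1,R_2,\dots\}$. Each $R\in\mathcal H(\mathcal P)$ has the form $(1-\eta)P+\eta Q$, where $P$ is a finite mixture of the $P_n$. By (b), $\mathbf E_Pf_{k_j}\le\alpha$ for all large $j$. By (a), $\mathbf E_Qf_{k_j}\ge\beta Q(A_{k_j})\to p\beta$. Hence

$$d_{\mathcal C}(R,Q)\ge(1-\eta)(p\beta-\alpha)\qquad\text{for every }R\in\mathcal H(\mathcal P).$$

Since $Q\in M_S(\mathcal P)$, this is a lower bound for $e_M$. Since $D(Q,R_n)\to0$, it is also a lower bound for $e_R$. Let $p\to1$ and $\eta\to0$, and take the supremum over the levels. □

**3.3. Upper probabilities of individual events.** The preceding arguments also settle two questions about events taken one at a time. A *semialgebraic* event is a finite Boolean combination of polynomial inequalities in $X$.

**Corollary 3.1.**

*(i) There is a bounded, strictly proper rule, with auxiliary reports, under which $M_S(\mathcal P)$ and $\mathcal P$ have the same upper and lower probabilities for every semialgebraic event and every nonempty $\mathcal P\subseteq\mathcal D$.*

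*(ii) For every strictly proper rule and every $0<\eta<1$, there are a countable set $\mathcal P$, a forecast $Q\in M_S(\mathcal P)$, and a compact event $B$ with*

$$\sup_{P\in\mathcal P}P(B)\le\eta\qquad\text{and}\qquad Q(B)>1-\eta.$$

*If $m\ge2$, then $B$ can be taken convex.*

*Proof.* (i) Let $\mathcal C_s$ consist of the Boolean combinations of at most $s$ events $\{q>0\}$, with $q$ a polynomial of degree at most $s$. On any finite set, $\{q>0\}$ agrees with an event of this form having rational coefficients: subtract a small positive constant from $q$, and then round. So $\mathcal C_s$ is separable.

The class $\mathcal C_s$ has finite Vapnik–Chervonenkis dimension, so it contains no $\sigma$-independent sequence [12, Theorem 1.6]. Thus $\gamma(\mathcal C_s)=0$. Apply Proposition 3.1(i), and recall that $\mathcal P\subseteq M_S(\mathcal P)$.

(ii) Let $K$ be a copy of the Cantor space $\{0,1\}^{\mathbb N}$, placed on a circle if $m\ge2$. Let $A_k$ be the event that the $k$-th digit is 1, and let $p=1/2$. The fair coin distribution is mixing, so Lemmas 3.3 and 3.4 apply. Put $\mathcal P=\{R_1,R_2,\dots\}$ and

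$$N_n=\bigcap_{j\ge n}(K\setminus A_{k_j}).$$

By (b), $P_n(N_n)=1$. By (a), $p\,Q(N_n)=\lim_jQ(N_n\cap A_{k_j})=0$.

Choose a compact $B\subseteq K\setminus\bigcup_nN_n$ with $Q(B)>1-\eta$. Then $R_n(B)=\eta Q(B)\le\eta$ for every $n$. If $K$ lies on a circle, the convex hull of $B$ is compact and meets $K$ exactly in $B$. So it has the same probabilities as $B$. □

## 4. Summary, and some open questions

The closure in the elicitation result of [7] depends on the scoring rule. An explicit rule makes it closure in the Kolmogorov distance. For a separable class of variables, with auxiliary reports allowed, the least attainable error is $\gamma(\mathcal C)$. For a separable class of events, this error is 0 if the class is universal Glivenko–Cantelli and 1 otherwise. E-admissibility has no such limitation, since under any strictly proper rule it returns $\mathcal P$ itself.

Two features of the construction in subsection 3.1 remain to be understood. First, its bound for Maximality uses auxiliary reports. Proposition 2.1 avoids them for orthants, but we do not know whether they can be avoided for every separable universal Glivenko–Cantelli class. Second, the functions $g_{Q,i}$ are selected with the Axiom of Choice. Each loss is Borel in the outcome, but we do not claim that it depends measurably on the forecast.

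One might also try to correct the M-admissible set after it is elicited, rather than take it at face value. We do not know whether some rule permits the upper probabilities of all events to be decoded in that way. For uniform distance under bounded rules, the next example shows that decoding can fail.

**Example 4.1** (Two sets that Maximality cannot tell apart)**.** Let $K$ and $A_k$ be as in Corollary 3.1(ii). Let $\mathcal C=\{A_1,A_2,\dots\}$, and let $\lambda$ be the fair coin distribution. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and put

$$T=\{x\in K:\{k:x\notin A_k\}\in\mathcal U\},\qquad\mathcal P=\{\delta_x:x\in T\}.$$

By Sierpiński's theorem [9], $T$ has outer $\lambda$-measure 1. If one bounded Borel loss is strictly smaller than another throughout $T$, it is therefore strictly smaller $\lambda$-almost surely. So $\mathcal P$ and $\mathcal P\cup\{\lambda\}$ have the same M-admissible forecasts under every bounded rule.

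However, finitely many members of $\mathcal U$ always have a common element. So each $P\in\mathcal H(\mathcal P)$ gives probability 0 to some $A_k$, and $d_{\mathcal C}(P,\lambda)\ge1/2$.

## A. Proof of Lemma 3.3

Let $\mathcal D(K)$ be the compact metrizable space of distributions on $K$, under weak convergence. Let $\mathcal Y$ be the set of its members that are mixing along some infinite set. By hypothesis, $\mathcal Y$ is nonempty.

Take a sequence $\phi_1,\phi_2,\dots$ that is uniformly dense in the continuous functions on $K$, and put

$$O_j=\big\{P:\text{ for some }k\ge j,\ \ |\mathbf E_P[\phi_i(A_k-p)]|<1/j\text{ for all }i\le j\big\}.$$

These sets decrease. They are open because each $A_k$ is continuous on $K$. Since the $\phi_i$ are dense in $L^1(P)$ for every $P$, we have $\mathcal Y=\bigcap_jO_j$.

A *cell* is a set

$$W=\{P\in\mathcal D(K):\mathbf E_Pg_i\le c_i\text{ for }i=1,\dots,\ell\},$$

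specified by finitely many lower semicontinuous functions $g_i:K\to[0,\infty]$ and real numbers $c_i$. Cells are compact. Write $W^\circ$ for the subset on which all the specified inequalities are strict. We need two facts.

**(F1)** *Suppose $P\in W^\circ$, $O$ is an open set containing $P$, and $h:K\to[0,\infty]$ is Borel with $\mathbf E_Ph<c<\infty$. Then there is a cell $V$ with*

$$P\in V^\circ,\qquad V\subseteq W^\circ\cap O\cap\{R:\mathbf E_Rh<c\}.$$

To obtain $V$, first lower each $c_i$ slightly. Next, add finitely many upper bounds on expectations of nonnegative continuous functions, chosen to force membership in $O$. Finally, write $h$ as a countable sum of positive multiples of events, and enlarge these events to open sets by outer regularity. This gives a lower semicontinuous $g\ge h$ with $\mathbf E_Pg<c$. Add the constraint $\mathbf E_Rg\le c'$, where $\mathbf E_Pg<c'<c$.

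**(F2)** *If $P\in W^\circ$ is mixing along $J$, then for all large $k\in J$, the distribution $P(\cdot\mid A_k^c)$ is defined, lies in $W^\circ$, and is mixing along $J$.*

Indeed, each $g_i$ is $P$-integrable. So along $J$ we have $P(A_k^c)\to1-p$ and $\mathbf E_P(g_iA_k^c)\to(1-p)\mathbf E_Pg_i$.

*Step 1: choosing $Q$.* Let $W_0=\mathcal D(K)$, with no constraints. Given a cell $W_{n-1}$ such that $W_{n-1}^\circ\cap\mathcal Y$ is nonempty, put

$$a_n=\inf\{\rho(R):R\in W_{n-1}^\circ\cap\mathcal Y\}.$$

This number is finite and nonnegative. Choose $T_n\in W_{n-1}^\circ\cap\mathcal Y$ with $\rho(T_n)<a_n+1/n$. By (F1), there is a cell $W_n$ with

$$T_n\in W_n^\circ,\qquad W_n\subseteq W_{n-1}^\circ\cap O_n\cap\{R:\mathbf E_RS_{T_n}<a_n+1/n\}.$$

By compactness, there is a point $Q\in\bigcap_nW_n$. It belongs to $\mathcal Y$ and to every $W_n^\circ$. Propriety gives

$$\rho(Q)\le\mathbf E_QS_{T_n}<a_n+1/n.$$

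Use (F1) again to choose cells $V_n$ with

$$Q\in V_n^\circ,\qquad V_n\subseteq W_{n-1}^\circ\cap\{R:\mathbf E_RS_Q<\rho(Q)+1/n\}.$$

Every $R\in V_n\cap\mathcal Y$ has $\rho(R)\ge a_n$. Therefore

$$D(R,Q)<\rho(Q)+1/n-a_n<2/n\qquad\text{for all }R\in V_n\cap\mathcal Y.\tag{A.1}$$

*Step 2: choosing the $P_n$.* Let $Q$ be mixing along $J$. Put $k_0=0$, and for each $n$ put $P_{n,n-1}=Q$ and $V_{n,n-1}=V_n$.

At the start of stage $j\ge1$, each $P_{n,j-1}$ with $n\le j$ lies in $V_{n,j-1}^\circ$ and is mixing along $J$. By (F2), there is one $k_j\in J$, with $k_j>k_{j-1}$, such that

$$P_{n,j}=P_{n,j-1}(\cdot\mid A_{k_j}^c)\in V_{n,j-1}^\circ\qquad\text{for all }n\le j.$$

These distributions are mixing along $J$, so they lie in $O_j$. By (F1), choose cells $V_{n,j}$ with

$$P_{n,j}\in V_{n,j}^\circ,\qquad V_{n,j}\subseteq V_{n,j-1}\cap O_j.$$

This completes stage $j$.

For each $n$, let $P_n$ be a weak cluster point of $P_{n,j}$ as $j\to\infty$. The cells $V_{n,j}$ are closed and decrease in $j$, so $P_n$ belongs to all of them. Hence $P_n\in V_n\cap\mathcal Y$, and (A.1) gives (c).

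By construction, $P_{n,j}(A_{k_i})=0$ whenever $n\le i\le j$. Since $A_{k_i}$ is continuous on $K$, it follows that $P_n(A_{k_i})=0$ for all $i\ge n$. This is (b). Finally, (a) holds because the $k_j$ belong to $J$. □

## References

[1] Bruno de Finetti. *Theory of Probability*. Vol. 1. New York: Wiley, 1974.

[2] Alexander S. Kechris. *Classical Descriptive Set Theory*. New York: Springer, 1995.

[3] Aníbal Moltó, José Orihuela, and Stanimir Troyanski. "Locally uniformly rotund renorming and fragmentability". In: *Proceedings of the London Mathematical Society* 75 (1997), pp. 619–640.

[4] Joel Predd, Robert Seiringer, Elliott H. Lieb, Daniel Osherson, H. Vincent Poor, and Sanjeev Kulkarni. "Probabilistic coherence and proper scoring rules". In: *IEEE Transactions on Information Theory* 55 (2009), pp. 4786–4792.

[5] Matías Raja. "On locally uniformly rotund norms". In: *Mathematika* 46 (1999), pp. 343–358.

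[6] Alfréd Rényi. "On mixing sequences of sets". In: *Acta Mathematica Academiae Scientiarum Hungaricae* 9 (1958), pp. 215–228.

[7] Mark J. Schervish, Teddy Seidenfeld, Ruobin Gong, Joseph B. Kadane, and Rafael B. Stern. "Elicitation for sets of probabilities and distributions". In: *ISIPTA*. 2025.

[8] Teddy Seidenfeld, Mark J. Schervish, and Joseph B. Kadane. "Forecasting with imprecise probabilities". In: *International Journal of Approximate Reasoning* 53 (2012), pp. 1248–1261.

[9] Wacław Sierpiński. "Fonctions additives non complètement additives et fonctions non mesurables". In: *Fundamenta Mathematicae* 30 (1938), pp. 96–99.

[10] Anurag Singh, Siu Lun Chau, and Krikamol Muandet. "Truthful elicitation of imprecise forecasts". 2025. arXiv:2503.16395.

[11] Ingo Steinwart and Johanna F. Ziegel. "Strictly proper kernel scores and characteristic kernels on compact spaces". In: *Applied and Computational Harmonic Analysis* 51 (2021), pp. 510–542. arXiv:1712.05279.

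[12] Ramon van Handel. "The universal Glivenko–Cantelli property". In: *Probability Theory and Related Fields* 155 (2013), pp. 911–934. Numbering follows arXiv:1009.4434.

[13] Peter Walley. *Statistical Reasoning with Imprecise Probabilities*. London: Chapman and Hall, 1991.
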